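# Replaying Packet Schedules: A Short Proof That the Limit Is Two Congestion Points

Claude

*Autonomous unpublished manuscript*

### Abstract

*Why can one packet scheduler imitate all others through two congestion points, but not through three?* Mittal, Agarwal, Ratnasamy and Shenker showed that preemptive Least Slack Time First (LSTF) replays every nonpreemptive schedule in which each packet crosses at most two congestion points. (These are the routers where packets wait, in the original run or in the replay.) They also showed that three congestion points defeat every deterministic scheduler whose headers are initialized from only the packet's own path and its input and output times. We give a shorter, self-contained proof of both statements. The first follows from counting the work in one interval at one router, and the second from an example with three packets and three routers. We also reprove their companion result for static priorities.

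## 1 Introduction

Mittal et al. [1] asked whether a single packet scheduling algorithm can match the exit times produced by any other. Their answer depends on how many congestion points a packet crosses. Static priorities can handle one, preemptive LSTF can handle two, and nothing in their model can handle three.

Their proof for LSTF has several layers. It builds an auxiliary schedule at one router and shows it feasible by examining the first late bit. It then converts that schedule to LSTF by repeatedly swapping bits, and feeds the resulting lemma into a second argument about the first late arrival in the network. Their impossibility proof uses ten packets and five congested routers.

We replace the LSTF argument with one extremal choice: *look at the smallest deadline missed anywhere in the network*. At the router where it is missed, a direct count shows that the original schedule would have had more work than time. No schedule is constructed or transformed, and no optimality theorem is invoked. For the impossibility result, we send two packets through the same two routers in opposite orders, after a shared first hop. One further packet then suffices.

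We set out the model and the results in §2, discuss earlier work in §3, and close with open questions in §4. The appendices contain the complete proofs, of which the central one is Appendix D.1.

## 2 Theory: Replaying Schedules

### 2.1 Definitions and Overview

We work in the model of [1].

**Network Model:** Routers are store-and-forward and transmit one packet at a time. Links have fixed nonnegative delays. Packet $p$ enters at time $i(p)$, follows a fixed simple path $path(p)$, and needs transmission time $T(p,\alpha)\ge 0$ at router $\alpha$. Nothing is dropped, and only finitely many packets enter before any given time. A packet *waits* when it is at a router but is not being transmitted.

**Replaying a Schedule:** The *original* run is any nonpreemptive way of serving the packets. It may idle deliberately and may depend on future arrivals. Its exit times $o(p)$, together with the inputs, form a *viable schedule*. A second run on the same input, the *replay*, succeeds if every $p$ exits by time $o(p)$.

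**Candidate Algorithms:** A candidate for a universal packet scheduler (UPS) runs the same deterministic rule at all routers and may preempt. It sees only packet headers, which it may rewrite, and static facts about the network. Initialization is *black-box*: the header of $p$ is computed from $i(p)$, $o(p)$ and $path(p)$.

**LSTF and Priorities:** LSTF writes into each header the packet's *slack*, the total waiting it can afford, and deducts the waiting incurred at each hop. A router always transmits the packet whose last bit has the least remaining slack, preempting if necessary and breaking ties arbitrarily. *Priority scheduling* instead serves packets by a value fixed at the ingress, with ties broken by a fixed order on packets. Under both rules a packet with zero transmission time is forwarded at once.

**Congestion Points:** The congestion points are a set of routers outside which no packet waits, in either the original run or the replay. There are *at most $k$ congestion points per packet* if every path contains at most $k$ of them.

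The definition in [1, §2.2] does not say which run is meant, but the proof in [1, Appendix G.1] uses both, as we do. This is necessary: Appendix D.2 shows that Result 2 below is false if only waiting in the original run is counted.

### 2.2 Theoretical Results

**Key Results:** We prove the three key results of [1, §2.2], in the model above.

*1.* If the ingress knows each packet's congestion point, priority scheduling replays every viable schedule with at most one congestion point per packet. Some viable schedule with at most two is not replayed by any assignment of priorities. (Appendix C.)

*2.* Preemptive LSTF replays every viable schedule with at most two congestion points per packet. It fails on some viable schedule with at most three. (Appendix D.)

*3.* For every $k\ge3$, no candidate algorithm replays all viable schedules with at most $k$ congestion points per packet. In particular, there is no UPS under black-box initialization. (Appendix B.)

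**Intuition:** A router can be forced to miss a deadline only if some packet reaches it after the time at which the original run began sending that packet. At a packet's first congestion point this cannot happen, because the packet has not yet waited. At its last, it can happen only if the packet has already overspent its slack, which means that a smaller deadline was missed. A middle congestion point has neither protection, and our counterexample puts its conflict there.

## 3 Related Work

The results are due to Mittal et al. [1]; see also their conference paper [2] and Mittal's dissertation [3]. Our comparisons are with the text of [1], and we know of no simpler proof elsewhere. As we recall it, [2] fixes the congestion points in advance so that they are the same in both runs, a convention that our definition covers.

We keep three ideas from [1]. The first is to view LSTF as earliest deadline first (EDF) with local deadlines. The second is to compare replay arrivals with original start times, separately at first and last congestion points. The third is to prove impossibility from two inputs that a router cannot tell apart.

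Counting work over a maximal busy interval is a classical technique for EDF on one processor [4, 5, 6], and our Step 2 is the processor-demand argument associated with Baruah, Rosier and Howell [7]. Our contribution is to let one minimal deadline drive both this count and the induction across the network, and to give the smaller counterexamples. None of the cited results is assumed in the proofs.

## 4 Open Questions and Future Work

Two questions from [1] are not settled here. *How little header information suffices for universality?* And *how late can LSTF be beyond two congestion points?* Our argument uses the limit of two only in Step 1 of Appendix D.1, so that step is a natural place to begin on either.

## References

[1] R. Mittal, R. Agarwal, S. Ratnasamy, and S. Shenker. Universal Packet Scheduling. arXiv:1510.03551, 2015.

[2] R. Mittal, R. Agarwal, S. Ratnasamy, and S. Shenker. Universal Packet Scheduling. In *Proc. USENIX NSDI*, 2016.

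[3] R. Mittal. *Towards a More Stable Network Infrastructure*. PhD thesis, UC Berkeley, Technical Report UCB/EECS-2018-103, 2018.

[4] C. L. Liu and J. W. Layland. Scheduling Algorithms for Multiprogramming in a Hard-Real-Time Environment. *Journal of the ACM*, 1973.

[5] W. A. Horn. Some Simple Scheduling Algorithms. *Naval Research Logistics Quarterly*, 1974.

[6] M. L. Dertouzos. Control Robotics: The Procedural Control of Physical Processes. In *Proc. IFIP Congress*, 1974.

[7] S. K. Baruah, L. E. Rosier, and R. R. Howell. Algorithms and Complexity Concerning the Preemptive Scheduling of Periodic, Real-Time Tasks on One Processor. *Real-Time Systems*, 1990.

# Appendix

## A Notations

For a router $\alpha$ on $path(p)$, we write:

- $e(p,\alpha)$ for the time at which $\alpha$ would finish transmitting $p$ if $p$ never waited. In any run, the actual finishing time is $e(p,\alpha)$ plus the waiting of $p$ up to and including $\alpha$.
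- $slack(p)=o(p)-e(p,dest(p))$ for the initial slack, where $dest(p)$ is the last router of $p$. This is exactly the total waiting of $p$ in the original run.
- $d(p,\alpha)=e(p,\alpha)+slack(p)$ for the *deadline* of $p$ at $\alpha$.

The original run finishes $p$ at $\alpha$ by time $d(p,\alpha)$, and $d(p,dest(p))=o(p)$. If $\beta$ precedes $\alpha$ on the path, then
$$d(p,\beta)\le d(p,\alpha)-T(p,\alpha). \tag{1}$$

**LSTF serves the smallest deadline.** Suppose $p$ has waited $w$ before $\alpha$. It arrives at time $r=e(p,\alpha)-T(p,\alpha)+w$, carrying slack $slack(p)-w$. The slack of its last bit at time $t$ is therefore
$$slack(p)-w+T(p,\alpha)-(t-r)=d(p,\alpha)-t,$$
which agrees with the formula in [1, Appendix A]. Since $t$ is common to all packets at $\alpha$, least slack means smallest deadline.

## B No Algorithm Handles Three Congestion Points

Take routers $\alpha_0,\alpha_1,\alpha_2$, with unit transmission times and zero link delays. Two packets enter at time 0:
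$$p_1:\ \alpha_0\to\alpha_1\to\alpha_2,\qquad\qquad p_2:\ \alpha_0\to\alpha_2\to\alpha_1 .$$
In *Case $k$*, for $k\in\{1,2\}$, a third packet $q$ enters at time 2 and visits only $\alpha_k$. With $j=3-k$, the original run is:

| Router | Packet (arrival time, start time) |
|---|---|
| $\alpha_0$ | $p_k(0,0)$, $p_j(0,1)$ |
| $\alpha_k$ | $p_k(1,1)$, $q(2,2)$, $p_j(3,3)$ |
| $\alpha_j$ | $p_j(2,2)$, $p_k(2,3)$ |

In both cases $o(p_1)=o(p_2)=4$ and $o(q)=3$. There are at most three congestion points, since there are only three routers.

**Proof of Result 3:** Before time 2 the cases look identical, so a candidate algorithm behaves identically in both. Router $\alpha_0$ has two units of work, so there is a $k$ such that $p_k$ does not leave it before time 2.

Now consider Case $k$. Neither $p_k$ nor $q$ reaches $\alpha_k$ before time 2. Both must leave it by time 3: $q$ because $o(q)=3$, and $p_k$ because it has one more hop and $o(p_k)=4$. Two units of work do not fit in $[2,3]$, so the replay fails. The same example serves for every bound larger than three. ∎

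If acyclic routing is wanted, replace the last hop of each of $p_1,p_2$ by a private router that starts it at time 3 in the original run. The proof is unchanged.

## C Simple Priorities: One Congestion Point but Not Two

**One congestion point:** Give $p$ the priority value $d(p,\alpha_p)$, where $\alpha_p$ is its congestion point, or any value if it has none. Smaller values are served first. Each congestion point then serves the smallest deadline. At other routers no packet waits, so there is no choice to make. The run is thus an LSTF run, and it succeeds by Appendix D.1. ∎

**Two congestion points:** Let $\alpha_0,\alpha_1,\alpha_2$ have transmission times $2,2,1$, with zero link delays. At time 0, packet $a$ enters on the path $\alpha_0\to\alpha_1\to\alpha_2$ and packet $b$ on the path $\alpha_0\to\alpha_2$. Only $a$ uses $\alpha_1$, so the congestion points are $\alpha_0$ and $\alpha_2$. The original run is:

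| Router | Packet (arrival time, start time) |
|---|---|
| $\alpha_0$ | $a(0,0)$, $b(0,2)$ |
| $\alpha_1$ | $a(2,2)$ |
| $\alpha_2$ | $b(4,4)$, $a(4,5)$ |

Thus $o(a)=6$ and $o(b)=5$. If $b$ outranks $a$, then $a$ leaves $\alpha_0$ at time 4 and exits at time 7. If $a$ outranks $b$, both reach $\alpha_2$ at time 4, and $b$ exits at time 6. Either way the replay fails. ∎

## D LSTF: Replay with at Most Two Congestion Points per Packet

### D.1 Main Proof

Say that $p$ is *late at* $\alpha$ if the replay finishes it there after $d(p,\alpha)$. Equivalently, its waiting in the replay up to and including $\alpha$ exceeds $slack(p)$. Since $d(p,dest(p))=o(p)$, it suffices to show that no packet is ever late.

**Proof by contradiction:** Let $D$ be the smallest deadline missed anywhere. It exists because only finitely many deadlines lie below any bound. Let $p$ be a packet that misses it, and let $\alpha$ be the first router at which $p$ is late. By (1), $d(p,\alpha)=D$. Since $p$ first becomes late at $\alpha$, it waits there. Hence $\alpha$ is a congestion point and $T(p,\alpha)>0$.

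Call a packet $q$ through $\alpha$ *urgent* if $T(q,\alpha)>0$ and $d(q,\alpha)\le D$. In particular, $p$ is urgent.

**Step 1:** *Every urgent packet $q$ reaches $\alpha$ in the replay no later than the original run starts transmitting it there.*

Let $w'$ be the waiting of $q$ before $\alpha$ in the replay, and let $w$ be its waiting up to and including $\alpha$ in the original run. The original run is nonpreemptive, so the two times being compared are $e(q,\alpha)-T(q,\alpha)$ plus $w'$ and plus $w$, respectively. We need $w'\le w$.

- If $\alpha$ is the first congestion point of $q$, then $w'=0$.
- Otherwise $\alpha$ is its last, so $w=slack(q)$. By (1), the deadline of $q$ at the preceding router is smaller than $D$. So $q$ is not late there, which means $w'\le slack(q)$.

**Step 2:** *The original run has more work than time.*

Let $F>D$ be the time at which the replay finishes $p$ at $\alpha$. Let $t<F$ be the earliest time such that, in the replay, $\alpha$ holds an unfinished urgent packet throughout $[t,F)$. LSTF spends this whole interval transmitting urgent packets. Let $Q$ be the set of packets it transmits there.

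By the choice of $t$, no packet of $Q$ arrived before $t$. By Step 1, the original run starts none of them before $t$. It also finishes each by its deadline, hence by $D$. Therefore
$$F-t\ \le\ \sum_{q\in Q}T(q,\alpha)\ \le\ D-t,$$
contradicting $F>D$. ∎

### D.2 Failure at Three Congestion Points

LSTF, with any deterministic tie-breaking rule, is a candidate algorithm. It therefore fails in one of the two cases of Appendix B, which completes Result 2.

In each of those cases the original run has waiting at only two routers, $\alpha_0$ and $\alpha_j$. If congestion points were counted in the original run alone, then, no candidate algorithm could handle even two.

### D.3 Omniscient Initialization

The same argument gives the remaining replay theorem of [1]: if headers carry the original start time at every hop, preemptively serving the earliest such time replays every viable schedule.

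Redefine $d(p,\alpha)$ as the original finishing time of $p$ at $\alpha$. Original transmissions at a router do not overlap, so the rule again serves the smallest deadline, and (1) still holds. Choose $D$, $p$ and $\alpha$ as in D.1. Packet $p$ reaches $\alpha$ no later than it did originally and yet is late there, so $T(p,\alpha)>0$.

By (1), an urgent packet is not late at any earlier router, so it too reaches $\alpha$ no later than it did originally. This gives Step 1 for any number of congestion points, and Step 2 is unchanged. ∎
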